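# Arithmetic and computational limitations on overshoot in continuous-time tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The least step-response overshoot attainable in a unity-feedback loop, with no restriction on controller order, is the value of a convex program. We show that this value depends on arithmetic relations between the frequencies of the unstable poles and zeros. The plants considered are scalar and biproper, with simple unstable poles and zeros and none on the imaginary axis. For an explicit fifth-order family, the overshoot limit vanishes exactly when the parameter is irrational. For plants with rational poles and zeros given in binary, it is NP-hard to distinguish those admitting a non-overshooting controller from those for which every controller overshoots by more than a prescribed amount. The limits on maximum amplitude and fluctuation, by contrast, admit a randomised polynomial-time approximation scheme. For algebraic frequencies we also find the sharp worst-case exponent governing the logarithm of the amplitude needed to approach the overshoot limit.

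## 1 Introduction

This paper concerns the best step response that a rational stabilising controller can obtain from a continuous-time SISO plant in the one-degree-of-freedom configuration. When the controller order is free, overshoot, undershoot, maximum amplitude and fluctuation are convex functions on an affine set of error signals. Their minimisation belongs to the convex approach to design developed in [3]. The classical hardness results for linear design, such as [2], concern non-convex problems in which the structure of the controller is restricted.

Wenczel and Hill [13], following the discrete-time work [8], derived finite-dimensional duals for these problems. One of their conclusions singles out a vertical line. If $\gamma$ is the smallest positive real pole or zero, then poles and zeros with $\operatorname{Re}s<\gamma$ have no effect on the overshoot and undershoot limits. We ask what happens when oscillatory poles and zeros reach the *critical line* $\operatorname{Re}s=\gamma$. What determines the limit there, how much amplitude is needed to approach it, and can it be computed?

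The answers depend on the integer relations between the frequencies. Theorem 4.1 gives a family of plants, analytic in a parameter, whose overshoot limit is zero at irrational parameters and positive at rational ones.

Theorem 4.4 treats the conflict between overshoot and amplitude. Suppose that the frequencies on the critical line are algebraic and span a space of dimension $d\ge2$ over $\mathbb Q$. Then an amplitude of $\exp(\epsilon^{-(d-1)/2-o(1)})$ suffices to come within $\epsilon$ of the limit, and the exponent $(d-1)/2$ is sharp for every $d$. Without algebraicity, no general rate exists even for $d=2$.

The main result is Theorem 4.5. It shows that the existence of a non-overshooting controller is NP-hard to decide, even when the alternative is that every controller overshoots by more than a given integer. Theorem 4.7 places this gap problem in NP, and shows that the amplitude and fluctuation limits can be approximated efficiently.

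Existence questions are much simpler with two-parameter controllers. Overshoot can then always be avoided for the plants considered here [6], and monotonic tracking is possible exactly when there is no real non-negative zero [5, 12]. Our results arise from the additional constraints that unstable poles impose in a unity-feedback loop.

The closest earlier complexity result is that of Bell, Delvenne, Jungers and Blondel [1, Theorem 15]: testing a given exponential sum for non-negativity is NP-hard. We borrow their idea of encoding many variables in one linear flow on a torus. Diophantine approximation also enters the study of such sums in [1, 4]. The theorem of [1] concerns the feasibility of a single dual vector, and does not settle the control problem. In step tracking the interpolation data cannot be chosen freely, since the value prescribed at $s$ must be $0$ or $1/s$. The work here is to encode the arithmetic using only these data.

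## 2 Mathematical Preliminaries

### 2.1 basic notation

The Laplace transform of $g$ is written $\hat g$. Let $X$ be the space of real functions on $\mathbb R_+=[0,\infty)$ whose transforms are rational, stable and strictly proper. It is dense in $C_0(\mathbb R_+)$ [13, Proposition 3.2]. For a finite vector $v$, we write $|v|$ for the largest modulus of a coordinate. The distance from a real number $x$ to the nearest integer is $\|x\|_{\mathbb Z}$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a measure $\mu$ on $\mathbb T^d$ and $k\in\mathbb Z^d$, put
$$\mu[k]:=\int e^{-ik\cdot\theta}\,d\mu(\theta).$$
We shall repeatedly use the identity
$$\tfrac12(1+e^{-2i\alpha})=e^{-i\alpha}\cos\alpha=\frac1{1+i\tan\alpha},\qquad 0<\alpha<\pi/2. \tag{1}$$

### 2.2 results from number theory and complexity

By Kronecker's theorem, $\{\omega t:t\ge0\}$ is dense in $\mathbb T^d$ when the coordinates of $\omega$ are linearly independent over $\mathbb Q$. We also require the following theorem of Schmidt [11].

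**Proposition 2.1.** *Let $d\ge2$, and let $\xi_1=1,\xi_2,\dots,\xi_d$ be real algebraic numbers, linearly independent over $\mathbb Q$. For each $\eta>0$ there is $c>0$ such that*
$$|k\cdot\xi|\ge c|k|^{-(d-1)-\eta},\qquad \max_j\|n\xi_j\|_{\mathbb Z}\ge c\,n^{-1/(d-1)-\eta}$$
*for all nonzero $k\in\mathbb Z^d$ and all integers $n\ge1$.*

A family of three-element subsets of $\{1,\dots,n\}$ is *two-colourable* if the elements can be given two colours so that no triple is monochromatic. Deciding this is NP-complete [10].

## 3 Problem Formulation

### 3.1 feasible set and performance measures

Throughout, the reference input is the unit step. The plant $P$ is real-rational and biproper, and has no poles or zeros on the imaginary axis. Its poles and zeros in $\operatorname{Re}s>0$ are simple, and form a set $\Lambda$ with $N\ge1$ elements.

Vectors $(v_s)_{s\in\Lambda}$ are always assumed to satisfy $v_{\bar s}=\overline{v_s}$, so they form a real space of dimension $N$. For bounded $e$, define
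$$Ae:=(\hat e(s))_{s\in\Lambda},\qquad a:=A1=(1/s)_{s\in\Lambda},\qquad
b_s:=\begin{cases}1/s&\text{if $s$ is a zero,}\\0&\text{if $s$ is a pole.}\end{cases}$$
By [13, Lemma 3.1], the errors achievable by rational stabilising controllers with zero steady-state error form the set
$$\mathcal F=\{e\in X: Ae=b\}.$$
The controller producing $e$ is $(1-s\hat e)/(Ps\hat e)$. It is proper when $e(0)\ne0$. Such errors are dense in $\mathcal F$, so requiring properness changes none of the infima below.

As in [13], $\mathrm{OS}_{\rm opt}$, $\mathrm{US}_{\rm opt}$, $\mathrm{MA}_{\rm opt}$ and $\mathrm{FL}_{\rm opt}$ denote the infima over $\mathcal F$ of
$$f_{os}(e)=\sup_t(-e(t))_+,\qquad f_{us}(e)=\sup_t(e(t)-1)_+,$$
$$f_{ma}(e)=\|e\|_\infty,\qquad f_{fl}(e)=\tfrac12(\sup e-\inf e).$$
The amplitude needed to approach the overshoot limit is
$$M(\epsilon):=\inf\{\|e\|_\infty: e\in\mathcal F,\ f_{os}(e)<\mathrm{OS}_{\rm opt}+\epsilon\}.$$

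Let $E\subset X$ be the space of real-valued linear combinations of the modes $e^{-st}$, $s\in\Lambda$. The restriction of $A$ to $E$ is invertible, because the Gram matrix of these modes is nonsingular. Write $R$ for its inverse, and $\Gamma$ for the norm of $R$ as a map into $C_0(\mathbb R_+)$.

We say that $P$ has *rational data* if the points of $\Lambda$ have rational real and imaginary parts, given in binary. The Gram matrix can then be inverted in polynomial time. In particular, one can compute an upper bound for $\Gamma$ that has polynomially many bits.

Let $\gamma$ be the least real point of $\Lambda$, with $\gamma=\infty$ if there is none. The following is [13, Theorem 4.5], together with the fact established in its proof.

**Proposition 3.1.** *A non-negative member of $E$ contains no mode with $\operatorname{Re}s<\gamma$. Deleting all such points from $\Lambda$ leaves $\mathrm{OS}_{\rm opt}$ unchanged.*

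### 3.2 a cone description of the overshoot limit

Let $\mathcal K$ be the closed convex cone generated by the vectors $(e^{-st})_{s\in\Lambda}$, $t\ge0$. The first formula below is the overshoot dual of [13] in primal form.

**Lemma 3.2.**

*(i) We have $\mathrm{OS}_{\rm opt}=\min\{L\ge0:b+La\in\mathcal K\}$. Moreover, for every $L\ge0$,*
$$\mathrm{OS}_{\rm opt}\le L+\Gamma\operatorname{dist}(b+La,\mathcal K). \tag{2}$$

*(ii) Every interior point of $\mathcal K$ equals $Ag$ for some non-negative $g\in X$. If $b$ is an interior point, then a proper stabilising controller tracks the step without overshoot.*

*(iii) The undershoot limit for $1/P$ equals the overshoot limit for $P$.*

**Proof:** If $g\ge0$ is bounded, then $Ag\in\mathcal K$. Hence $b+La\in\mathcal K$ whenever some $e\in\mathcal F$ satisfies $e\ge-L$.

The functions with transforms $(1+st_0/n)^{-n}$, $t_0>0$, are non-negative members of $X$, and these transforms tend to $e^{-st_0}$. Thus the convex cone $\{Ag:g\in X,\ g\ge0\}$ is dense in $\mathcal K$, and so contains its interior. For non-negative $g\in X$ and $\sigma>0$,
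$$g-Le^{-\sigma t}+R\big(b+LA(e^{-\sigma t})-Ag\big)\in\mathcal F.$$
Letting $\sigma\to0$ and optimising over $g$ proves (2). Since $\mathcal K$ is closed, (i) follows.

If $b$ is interior, so is $b-\delta A(e^{-t})$ for small $\delta>0$. This gives a strictly positive error $g+\delta e^{-t}\in\mathcal F$, and proves (ii).

The data vector for $1/P$ is $a-b$. If $e\ge-L$ is feasible for $P$, then
$$e^{-\sigma t}-e+R\big(a-A(e^{-\sigma t})\big)$$
is feasible for $1/P$, and is at most $1+L+o(1)$ as $\sigma\to0$. Conversely, if $\tilde e\le1+L$ is feasible for $1/P$, then $b+La=A(1+L-\tilde e)\in\mathcal K$. This proves (iii). $\square$

### 3.3 plants on the critical line

All our examples have a zero at $s=1$, and
$$\Lambda=\{1\}\cup\{1\pm ik\cdot\omega:k\in\mathcal S\}.$$
Here $\omega\in\mathbb R^d$, the set $\mathcal S\subset\mathbb Z^d$ is finite, and the numbers $|k\cdot\omega|$, $k\in\mathcal S$, are distinct and nonzero. A power of $s+1$ is included to make the plant biproper.

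Let $G$ be the closure of $\{\omega t:t\ge0\}$ in $\mathbb T^d$, and put
$$\mathcal H(G):=\{(\mu[k])_{k\in\mathcal S}:\mu\text{ is a probability measure on }G\}\subset\mathbb C^{\mathcal S}.$$
Set $\beta_k=1/(1+ik\cdot\omega)$ when $k$ gives a pair of zeros, and $\beta_k=0$ when it gives a pair of poles.

Multiplying each generator of $\mathcal K$ by $e^t$ shows that $\mathcal K$ is the cone over the compact convex set $\{1\}\times\mathcal H(G)$. Lemma 3.2 therefore yields the following.

**Corollary 3.3.** *For these plants, $\mathrm{OS}_{\rm opt}=0$ if and only if $\beta\in\mathcal H(G)$. If $\beta$ is interior to $\mathcal H(G)$, a proper non-overshooting controller exists.*

## 4 Arithmetic Effects on Overshoot

### 4.1 Analytical Results for a Fifth-Order Family

For $\lambda>0$, $\lambda\ne1$, define
$$P_\lambda(s):=\frac{(s-1)\,\big((s-1)^2+\lambda\big)\,\big((s-1)^2+\lambda^{-1}\big)}{(s+1)^3\,\big((s-1)^2+\lambda+2+\lambda^{-1}\big)}.$$

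**Theorem 4.1.** *The plant $P_\lambda$ has $\mathrm{OS}_{\rm opt}=0$ if and only if $\lambda$ is irrational.*

**Proof:** Write $\sqrt\lambda=\tan\alpha$ with $0<\alpha<\pi/2$, and put $\alpha'=\pi/2-\alpha$. In Section 3.3 take $\omega=(\tan\alpha,\tan\alpha')$. The vectors $(1,0)$ and $(0,1)$ give zeros, and $(1,1)$ gives poles.

By (1), the measure with mass $\frac12$ at each of $(0,0)$ and $(2\alpha,2\alpha')$ has coefficient vector $\beta$. If $\lambda$ is irrational, then $G=\mathbb T^2$, so $\mathrm{OS}_{\rm opt}=0$.

Now let $\mu$ be any probability measure with coefficient vector $\beta$. Since $\mu[(1,1)]=0$, the functions $e^{-i\theta_1}$ and $e^{i\theta_2}$ are orthonormal in $L^2(\mu)$. Their inner products with $1$ have moduli $\cos\alpha$ and $\sin\alpha$. Equality thus holds in Bessel's inequality, and
$$1=\cos\alpha\,e^{i(\alpha-\theta_1)}+\sin\alpha\,e^{i(\theta_2-\alpha')}\qquad\mu\text{-a.e.}$$
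Two circles with distinct centres meet in at most two points. The only solutions are therefore $(0,0)$ and $(2\alpha,2\alpha')$. The latter carries positive mass, again because $\mu[(1,1)]=0$.

Suppose that $\lambda=m/n$ in lowest terms and that $\mathrm{OS}_{\rm opt}=0$. On $G$ we have $n\theta_1=m\theta_2$, so
$$2n\alpha-m(\pi-2\alpha)\in2\pi\mathbb Z. \tag{3}$$
Hence $\alpha/\pi$ is rational, and $2\cos2\alpha=2(1-\lambda)/(1+\lambda)$ is a rational algebraic integer. Since $\lambda\ne1$, this leaves $\lambda=3$ and $\lambda=1/3$. The left side of (3) is then $-\pi/3$ and $\pi/3$ respectively, a contradiction. $\square$

In particular, the overshoot limit is discontinuous at every rational parameter. Yet along this family no pole or zero crosses the critical line, and no cancellation occurs.

### 4.2 The Amplitude Needed to Approach the Limit

Assume $\gamma<\infty$. The imaginary parts of the points of $\Lambda$ on the line $\operatorname{Re}s=\gamma$ generate a free abelian group. We call its rank $d$ the *critical rank*. Choose a basis $\omega\in\mathbb R^d$ of this group, and put
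$$\Delta(K):=\min\big(\{1\}\cup\{|k\cdot\omega|:k\in\mathbb Z^d,\ 0<|k|\le2K\}\big).$$
The next estimate allows poles and zeros on both sides of the critical line. It is proved in Appendix A.

**Proposition 4.2.** *There is a constant $C$, depending on the plant and the chosen basis, such that for all large integers $K$,*
$$M(CK^{-2})\le\exp\big(C\log K/\Delta(K)\big).$$

For the lower bound we need a sparse non-negative trigonometric polynomial. The extremal problem that it solves is a known one of Carathéodory–Fejér type; see [9].

**Lemma 4.3.** *Let $p\ge2$ be an integer and let $\alpha=\pi/(2p)$. Then*
$$q_p(\theta):=\cos\alpha-\cos(\theta-\alpha)+\frac{\sin\alpha}{p}\sin p\theta\ \ge\ c_p\|p\theta/\pi\|_{\mathbb Z}^2$$
*for some $c_p>0$ and all real $\theta$.*

**Proof:** The function $u(\psi)=q_p(\psi+\alpha)$ is even, and
$$u'(\psi)=\sin\psi-\sin\alpha\sin p\psi.$$
We have $u(\alpha)=u'(\alpha)=0$ and $u''(\alpha)=\cos\alpha>0$.

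On $(0,\alpha]$ the ratio $\sin p\psi/\sin\psi$ decreases strictly to $1/\sin\alpha$, so $u'<0$ on $(0,\alpha)$. On $(\alpha,\pi-\alpha)$ we have $\sin\psi>\sin\alpha$, so $u'>0$. On $[\pi-\alpha,\pi]$ we have $u\ge2\cos\alpha-(\sin\alpha)/p>0$.

Thus $q_p$ is positive on $\mathbb T$ except for nondegenerate double zeros at $0$ and $\pi/p$. The inequality follows by compactness. $\square$

**Theorem 4.4.** *Consider plants as in Section 3.1 with $\gamma<\infty$ and critical rank $d$.*

*(i) If $d\le1$, then $M(\epsilon)\le\epsilon^{-C}$ for some $C$ and all small $\epsilon$.*

*(ii) If $d\ge2$ and the frequencies on the critical line are algebraic, then for each $\eta>0$ and all sufficiently small $\epsilon$,*
$$M(\epsilon)\le\exp\big(\epsilon^{-(d-1)/2-\eta}\big).$$

*(iii) For each $d\ge2$ there is a plant as in (ii), of order $2d+1$, with $\mathrm{OS}_{\rm opt}=0$ and*
$$\lim_{\epsilon\to0}\frac{\log\log M(\epsilon)}{\log(1/\epsilon)}=\frac{d-1}2.$$

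*(iv) For any function $\Phi:(0,1)\to(0,\infty)$, there is an irrational $\lambda$ such that $P_\lambda$ has $M(\epsilon)\ge\Phi(\epsilon)$ along a sequence $\epsilon\to0$.*

**Proof:** If $d\le1$, then $\Delta$ is constant. In case (ii), Proposition 2.1 gives $\Delta(K)\ge cK^{-(d-1)-\eta}$. Both upper bounds follow from Proposition 4.2, with $K$ of order $\epsilon^{-1/2}$.

(iii) Let $p$ range over the first $d$ primes, and put $y_p=\tan(\pi/(2p))$. Take zeros at $1$ and $1\pm iy_p$, and poles at $-1$ and $1\pm ipy_p$.

The number $iy_p$ lies in $\mathbb Q(e^{i\pi/p})$. These cyclotomic fields have the pairwise coprime conductors $4,3,5,\dots$. Their compositum therefore has an automorphism that conjugates any one of them and fixes the others. It changes the sign of exactly one $iy_p$. Hence the $y_p$ are linearly independent over $\mathbb Q$, and the critical rank is $d$.

By (1), the product of the measures $\frac12(\delta_0+\delta_{\pi/p})$ has coefficient vector $\beta$. Corollary 3.3 gives $\mathrm{OS}_{\rm opt}=0$.

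Let $e\in\mathcal F$ satisfy $e\ge-\epsilon$, where $\epsilon\le\frac14$. Regard $t$ as a random variable with density $e^{-t}(e(t)+\epsilon)/(1+\epsilon)$. The interpolation conditions give
$$\mathbb E\,e^{-iy_pt}=\frac1{1+iy_p},\qquad |\mathbb E\,e^{-ipy_pt}|\le\epsilon.$$
By (1), it follows that $\mathbb E\,q_p(y_pt)\le\epsilon$. Put $\tau=2t/\pi$ and $\xi_p=py_p/2$, noting that $\xi_p=1$ for $p=2$. Lemma 4.3 gives
$$\mathbb E\sum_p\|\xi_p\tau\|_{\mathbb Z}^2\le C\epsilon.$$

Also $\mathbb E\cos\pi\tau\le\frac14$, which forces $\Pr(\tau\ge\frac13)\ge\frac16$. By Markov's inequality, there is an event of probability at least $\frac1{12}$ on which
$$\tau\ge\tfrac13,\qquad \max_p\|\xi_p\tau\|_{\mathbb Z}\le C'\sqrt\epsilon.$$
For small $\epsilon$, on this event the integer $n$ nearest to $\tau$ is positive and satisfies $\max_p\|n\xi_p\|_{\mathbb Z}\le C''\sqrt\epsilon$. Proposition 2.1 then gives $t\ge T:=\epsilon^{-(d-1)/2+\eta}$, for any fixed $\eta>0$ and all small $\epsilon$. The constants do not depend on $e$. Consequently
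$$\tfrac1{12}\le\Pr(t\ge T)\le(\|e\|_\infty+1)e^{-T}.$$
Together with (ii), this proves (iii).

(iv) Fix a rational $\lambda_0\ne1$, and take $\epsilon\in(0,1)$ smaller than its overshoot limit. For $\lambda$ near $\lambda_0$, no feasible error satisfies $-\epsilon\le e\le\Phi(\epsilon)$. Indeed, $b$ and the operator $A$ on $L^\infty$ depend norm-continuously on $\lambda$. A sequence of such errors would therefore give $b+\epsilon a\in\mathcal K$ at $\lambda_0$, contrary to Lemma 3.2.

For each $j$, the union of these neighbourhoods over all $\lambda_0$ and all admissible $\epsilon<1/j$ is open and dense. By Baire's theorem, some irrational $\lambda$ belongs to every one of these unions. Its overshoot limit is zero, and the claim follows. $\square$

**Remark 4.1.** For $d=2$, the plant in (iii) may be written with integer coefficients:
$$P(s)=\frac{(s-1)(s^2-2s+2)(3s^2-6s+4)}{(s+1)(s^2-2s+5)(s^2-2s+4)}.$$
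Its overshoot limit is zero. Under an amplitude bound $M$, however, its least overshoot decays only as $(\log M)^{-2+o(1)}$.

### 4.3 Hardness of Overshoot and Undershoot Minimisation

A zero at frequency $1$ and a pole at frequency $2$ force an angle to take one of the two values $0$ and $\pi/2$. We use this to store a bit. A further set of poles then magnifies any inconsistency between the bits.

**Theorem 4.5.** *Given a family $\mathcal T$ of triples in $\{1,\dots,n\}$ and a positive integer $L$ in binary, one can construct in polynomial time a plant with rational data such that:*

*(a) if $\mathcal T$ is two-colourable, a proper stabilising controller tracks the step without overshoot;*

*(b) otherwise, every $e\in\mathcal F$ has $f_{os}(e)>L$.*

*The plant satisfies the assumptions of Section 3.1. Its order is $O(n+|\mathcal T|)$, and neither the order nor $N$ depends on $L$.*

**Proof:** *Construction.* Use coordinates $(\theta_0,\theta_1,\dots,\theta_n,\theta_1',\dots,\theta_n')$ on $\mathbb T^{2n+1}$, and identify integer vectors with linear forms. Define
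$$\begin{aligned}
\mathcal Z&=\{\theta_j,\theta_j':1\le j\le n\}\cup\{\theta_h+\theta_j-\theta_l':\{h<j<l\}\in\mathcal T\},\\
\mathcal P&=\{2k:k\in\mathcal Z\}\cup\{\theta_j-\theta_j':1\le j\le n\},\\
\mathcal P'&=\{\theta_0\}\cup\{\theta_0\pm k:k\in\mathcal Z\cup\mathcal P\}.
\end{aligned}$$
Let $\mathcal S$ be the union of these sets, and let $\nu$ be its cardinality. Its members are nonzero, distinct up to sign, and of $\ell^1$-norm at most $7$. Put
$$\eta=(100\nu)^{-2},\qquad y=1+\eta,\qquad B=L+500\nu/\eta,$$
$$\omega=(0,y,\dots,y)+\eta\,(B^{-1},B^{-2},\dots,B^{-(2n+1)}).$$

If $0<\|k\|_1\le14$, then $k\cdot\omega/\eta$ is an integer plus a nonzero number of modulus less than $1$. Thus the numbers $|k\cdot\omega|$, $k\in\mathcal S$, are distinct and nonzero. Form the plant of Section 3.3, with zeros given by $\mathcal Z$ and poles given by $\mathcal P\cup\mathcal P'$. All its data have polynomial length.

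*Proof of (a).* Let $x\in\{0,1\}^n$ be a valid colouring, and put $\tau=\arctan y-\pi/4$. Choose $x$ or its complement with equal probability, and call the result $z$. Let $\mu$ be the law of the point
$$\theta_j=\tau+\tfrac\pi2z_j,\qquad\theta_j'=\tau+\tfrac\pi2(1-z_j),$$
with $\theta_0$ independent and uniform.

For each triple, $z_h+z_j+z_l-1$ is $0$ or $1$, and complementation interchanges these values. Hence every form in $\mathcal Z$ takes the values $\tau$ and $\tau+\pi/2$ with equal probability. Likewise, $\theta_j-\theta_j'$ takes the values $\pm\pi/2$ with equal probability. It follows that
$$\mu[k]=2^{-1/2}e^{-i\arctan y}\quad(k\in\mathcal Z),\qquad\mu[k]=0\quad(k\in\mathcal P\cup\mathcal P').$$
Define $\delta$ by $1-\delta=\sqrt{2/(1+y^2)}$, so that $\delta\ge\eta/4$. The vector $\beta^0_k:=(1-\delta)\mu[k]$ equals $1/(1+iy)$ on $\mathcal Z$ and vanishes elsewhere. In particular, $|\beta-\beta^0|\le7/B$.

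Let $d\theta$ denote normalised Haar measure. Whenever all $|c_k|\le\delta/(2\nu)$,
$$(1-\delta)\mu+\Big(\delta+2\operatorname{Re}\sum_{k\in\mathcal S}c_ke^{ik\cdot\theta}\Big)d\theta$$
is a probability measure with coefficient vector $\beta^0+c$. Thus $\mathcal H(\mathbb T^{2n+1})$ contains the ball about $\beta^0$ of radius $\eta/(8\nu)\ge62/B$.

At time $t=2\pi m/\eta$, with $m$ a non-negative integer, the orbit is at
$$2\pi\,(mB^{-1},\dots,mB^{-(2n+1)}).$$
By choosing the base-$B$ digits of $m$, we can bring this within $2\pi/B$ of any prescribed point in every coordinate. Every point of $\mathcal H(\mathbb T^{2n+1})$ is therefore within $14\pi/B<44/B$ of $\mathcal H(G)$.

Comparing support functions shows that $\mathcal H(G)$ contains the ball of radius $18/B$ about $\beta^0$. So $\beta$ is an interior point, and Corollary 3.3 applies.

*Proof of (b).* Suppose that $e\in\mathcal F$ and $e\ge-L$. With $\omega_0=\eta/B$, consider the positive measure
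$$d\rho(t)=e^{-t}(1-\cos\omega_0t)\,(e(t)+L)\,dt.$$
Let $k\in\{0\}\cup\mathcal Z\cup\mathcal P$ and $s=1+ik\cdot\omega$. Both points $s\pm i\omega_0$ are poles, by the choice of $\mathcal P'$. Hence
$$\int e^{-ik\cdot\omega t}\,d\rho=b_s+L\int_0^\infty e^{-st}(1-\cos\omega_0t)\,dt.$$
The last term has modulus at most $L\omega_0^2\le\eta$. Also $|k\cdot\omega-1|\le2\eta$ for $k\in\mathcal Z$. The left side is therefore within $3\eta$ of
$$1\quad(k=0),\qquad\tfrac12(1-i)\quad(k\in\mathcal Z),\qquad0\quad(k\in\mathcal P). \tag{4}$$

Let $D(\psi)$ be the distance in $\mathbb T$ from $\psi$ to $\{0,\pi/2\}$. Then
$$1-\cos\psi-\sin\psi+\tfrac12\sin2\psi
=4\sin^2\frac\psi2\,\sin^2\frac{\psi-\pi/2}2
\ge\frac{4\sin^2(\pi/8)}{\pi^2}D(\psi)^2\ge\frac{D(\psi)^2}{17}.$$
Set $\psi=k\cdot\omega t$ with $k\in\mathcal Z$. By (4), the integral of the left side with respect to $\rho$ is at most $11\eta$, and $\rho$ has mass at most $2$. The Cauchy–Schwarz inequality gives
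$$\int D(k\cdot\omega t)\,d\rho\le20\sqrt\eta\qquad(k\in\mathcal Z). \tag{5}$$

Put $\Sigma(\theta)=\sum_{k\in\mathcal Z}D(k\cdot\theta)$. We claim that, if $\mathcal T$ is not two-colourable, then
$$\sum_{j=1}^n\cos(\theta_j-\theta_j')+2\Sigma(\theta)\ge1\qquad\text{for all }\theta. \tag{6}$$
Round each $\theta_j$ and $\theta_j'$ to a nearest point of $\{0,\pi/2\}$. If $r$ of the $n$ pairs have equal rounded values, the sum of cosines is at least $r-\Sigma(\theta)$. This proves (6) when $r\ge1$.

When $r=0$, the rounded values encode a colouring, and some triple is monochromatic. At the rounded point its form equals $-\pi/2$ or $\pi$, where $D=\pi/2$. The triangle inequality gives $\Sigma(\theta)\ge\pi/2$, and (6) follows again.

Finally, put $\theta=\omega t$ in (6) and integrate with respect to $\rho$. By (4) and (5),
$$1-3\eta\le3n\eta+40\nu\sqrt\eta\le0.43,$$
which is false. $\square$

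**Corollary 4.6.** *For plants with rational data, it is NP-hard to decide whether a non-overshooting controller exists. Fix $r\ge1$. Unless $\mathrm P=\mathrm{NP}$, neither $\mathrm{OS}_{\rm opt}$ nor $\mathrm{US}_{\rm opt}$ can be approximated in polynomial time within any multiplicative factor, or within additive error $2^{N^r}$.*

**Proof:** Apply Theorem 4.5 with $L=2^{\lceil N^r\rceil+2}$. For undershoot, use Lemma 3.2(iii). $\square$

**Remark 4.2.** The constructed plants have exponentially close poles and zeros, so the hardness refers to binary input. Exact alignment on the critical line is not needed. To see this, carry out the construction with $L+1$ in place of $L$. Then move each non-real $s\in\Lambda$ to any $s'$ with $|s'-s-\sigma|\le\sigma^2$, preserving conjugate pairs, where $\sigma>0$ is small.

The proof of (a) uses only times up to $T=2\pi B^{2n+1}/\eta$, and has a margin of $11/B$. It therefore survives if $\sigma\le1/(BT)$.

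For (b), observe that
$$|e^{-(s'-1)t}-e^{-\sigma t}e^{-(s-1)t}|\le\sigma\qquad(t\ge0).$$
The vector with coordinate $1$ at $s=1$, and $e^{-\sigma t}e^{-(s-1)t}$ elsewhere, lies in the original cone. Indeed, it is a convex combination of a normalised generator and the time average of these generators. A perturbed limit of at most $L$ would thus give $\operatorname{dist}(b+La,\mathcal K)\le3(1+L)\sigma$. This contradicts (2) once $3(1+L)\Gamma\sigma<1$.

Both conditions can be met by a $\sigma$ with polynomially many bits.

### 4.4 What Can Be Computed

The next theorem, proved in Appendix B, gives upper bounds on the complexity.

**Theorem 4.7.** *Consider plants as in Section 3.1 with rational data.*

*(i) Given rationals $0\le L_1<L_2$ in binary, the promise problem of distinguishing $\mathrm{OS}_{\rm opt}\le L_1$ from $\mathrm{OS}_{\rm opt}\ge L_2$ is NP-complete. The same holds for $\mathrm{US}_{\rm opt}$.*

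*(ii) Given $0<\epsilon<1$, a randomised algorithm computes $\mathrm{MA}_{\rm opt}$ and $\mathrm{FL}_{\rm opt}$ to relative error $\epsilon$, with probability at least $3/4$. Its running time is polynomial in the input length and $1/\epsilon$.*

## 5 Conclusions

Oscillatory poles and zeros to the left of the smallest real one leave the overshoot limit unchanged. On the critical line their effect depends on integer relations between the frequencies. These relations can make the limit discontinuous at a dense set of parameters, can force very large amplitudes in near-optimal responses, and can encode an NP-complete problem. Although the four performance measures have similar duals, the overshoot and undershoot limits are hard to approximate, while the amplitude and fluctuation limits admit an efficient randomised approximation.

## Appendix A: Proof of Proposition 4.2

Split $\Lambda$ into $\Lambda_-$, $\Lambda_0$ and $\Lambda_+$, according as $\operatorname{Re}s$ is less than, equal to, or greater than $\gamma$. For $s\in\Lambda_0$ write $s=\gamma+ik_s\cdot\omega$. Put
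$$L=\mathrm{OS}_{\rm opt},\qquad m=\lceil C_1\log K\rceil,\qquad T=4m/\Delta(K),$$
where $C_1$ is a sufficiently large constant. Note that $T\ge4m$. All constants below are independent of $K$.

**Representing the limit.** Restrict attention first to the coordinates in $\Lambda_0\cup\Lambda_+$. The curve $u(t)=(e^{-(s-\gamma)t})_s$ is then bounded. Each of its limit points at infinity has the form $u_\theta$, with coordinates $e^{-ik_s\cdot\theta}$ on $\Lambda_0$ and zero on $\Lambda_+$.

The closure of the curve is compact and has $\gamma$-coordinate $1$, so the convex cone that it generates is closed. By Lemma 3.2, the restriction of $b+La$ is a finite non-negative combination of vectors $u(t_0)$ and $u_\theta$. Fix one such combination.

**Approximating its terms.** A vector $u(t_0)$ is reproduced to within $O(K^{-2})$ by the transform of a continuous non-negative pulse of width $K^{-2}$ and height $O(K^2)$.

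For $u_\theta$, let $F(\psi)=\sum_{|k|\le K}F_ke^{ik\cdot\psi}$ be a product of one-dimensional Jackson kernels, taking $F=1$ if $d=0$. Thus $F\ge0$, $F_0=1$, $|F_k|\le1$, and $F_k=1+O(K^{-2})$ for each fixed $k$.

Let $\phi$ be the $m$-fold convolution of the uniform probability density on $[0,4/\Delta(K)]$, translated to have support $[T,2T]$. Then $0\le\phi\le1$, and $|\hat\phi(ix)|\le2^{-m}$ for $|x|\ge\Delta(K)$. Define
$$g_\theta(t)=e^{\gamma t}\phi(t)F(\omega t-\theta)\ge0.$$
For $s\in\Lambda_0$ and large $K$,
$$\hat g_\theta(s)=\sum_{|k|\le K}F_ke^{-ik\cdot\theta}\,\hat\phi\big(i(k_s-k)\cdot\omega\big)
=e^{-ik_s\cdot\theta}+O(K^{-2})+O(K^d2^{-m}).$$
For $s\in\Lambda_+$ we have $|\hat g_\theta(s)|\le e^{-(\operatorname{Re}s-\gamma)T}\hat g_\theta(\gamma)$. With $C_1$ large, all the errors are $O(K^{-2})$.

Summing, we obtain a non-negative $g\in C_0(\mathbb R_+)$ with
$$\|g\|_\infty\le e^{CT},\qquad Ag=b+La+O(K^{-2})\quad\text{on }\Lambda_0\cup\Lambda_+.$$

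**Correcting the coordinates in $\Lambda_-$.** Let $v$ be the restriction of $b+La-Ag$ to $\Lambda_-$. Then $|v|\le e^{C'T}$.

Apply Proposition 3.1 to the set $\Lambda_-\cup\{\gamma\}$. Its only non-negative mode combinations are multiples of $e^{-\gamma t}$. By separation, its cone is therefore the entire half-space on which the $\gamma$-coordinate is non-negative. Lemma 3.2(ii) supplies a fixed non-negative $h\in X$ with
$$\hat h=1\ \text{ on }\Lambda_-,\qquad\hat h(\gamma)=\tfrac12.$$
In particular, $|\hat h|\le\frac12$ on $\Lambda_0\cup\Lambda_+$.

Applying the same argument to a basis and its negatives, and taking non-negative combinations, gives a non-negative $h_v\in X$ with $\hat h_v=v$ on $\Lambda_-$ and $\|h_v\|_\infty\le C|v|$.

Add to $g$ the convolution of $h_v$ with $j$ copies of $h$. This corrects $\Lambda_-$ exactly, and changes the other coordinates by $O(2^{-j}|v|)$. A choice $j=O(T)$ makes this change $O(K^{-2})$. The added function is non-negative, and its supremum is at most $C|v|\,\|h\|_1^j\le e^{O(T)}$.

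**Returning to the feasible set.** The function $g-Le^{-t/K^2}$ now lies in $C_0(\mathbb R_+)$, is bounded below by $-L$, and has image $b+O(K^{-2})$ under $A$. Approximate it uniformly to within $K^{-2}$ by some $\tilde e\in X$. Then $\tilde e+R(b-A\tilde e)$ belongs to $\mathcal F$. Its overshoot is at most $L+O(K^{-2})$, and its amplitude is at most $e^{O(T)}$. $\square$

## Appendix B: Proof of Theorem 4.7

(i) Hardness is Theorem 4.5, and by Lemma 3.2(iii) it suffices to treat overshoot. By Proposition 3.1 we may delete the points with $\operatorname{Re}s<\gamma$. If none remain, the limit is zero.

Suppose $\mathrm{OS}_{\rm opt}\le L_1$. Since $a\in\mathcal K$, we have $b+L_1a\in\mathcal K$. By Carathéodory's theorem, this vector is a non-negative combination of at most $N$ points in the closure of the curve $u$ of Appendix A. The weights sum to $b_\gamma+L_1/\gamma$.

The coordinates of $u$ on the critical line have a common period of at most exponential size, because their frequencies are rational. The other coordinates decay at positive rational rates with polynomially many bits. Hence each point in the closure is within $2^{-r}$ of some $u(t)$, where $t$ is rational and has length polynomial in $r$ and the input length.

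A certificate consists of such times and rounded non-negative weights. The verifier computes an upper bound $\Gamma'$ for $\Gamma$, and checks numerically that the combination is within $(L_2-L_1)/(2\Gamma')$ of $b+L_1a$. Certificates of polynomial length exist with half this error, so polynomial precision suffices. By (2), acceptance implies $\mathrm{OS}_{\rm opt}<L_2$.

(ii) For $f\in E$, let $\ell(f)$ be the integral over $\mathbb R_+$ of the part of $f$ formed by the modes at the plant zeros. The duals in [13, Section 4.2] can be written
$$\mathrm{MA}_{\rm opt}=\max\{\ell(f):f\in E,\ \|f\|_1\le1\},$$
$$\mathrm{FL}_{\rm opt}=\max\Big\{\ell(f):f\in E,\ \|f\|_1+\Big|\int_0^\infty f\Big|\le1\Big\}.$$
Both $\ell(f)$ and $\int f$ are rational linear forms in the real coordinates of $f$. It therefore suffices to approximate $\|f\|_1$, uniformly on $E$, by a polynomial-size sum of absolute values of linear forms. We use the sampling method familiar from $\ell_1$ regression; see [7].

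Put
$$\chi(t)=\max\{|f(t)|:f\in E,\ \|f\|_1\le1\}.$$
Left translation preserves $E$ and does not increase the norm, so $\chi$ is non-increasing. Take an Auerbach basis $f_1,\dots,f_N$ of $E$, that is, a basis of unit vectors whose coordinate functionals also have norm $1$. Then $\chi\le\sum_j|f_j|$, so $\int\chi\le N$. Consequently
$$\chi(t)\le N/t. \tag{7}$$

Since $f=RAf$ and $|Af|\le\|f\|_1$, the mode coefficients of a unit vector have at most exponential size. We can thus compute an integer $J$, polynomial in the input length and $\log(1/\epsilon)$, such that every unit vector has $L^1$-mass at most $\epsilon$ outside $[2^{-J},2^J]$.

Choose $j$ uniformly from $\{-J,\dots,J-1\}$, and then $t$ uniformly from $[2^j,2^{j+1}]$. For a unit vector $f$, the variable
$$Y_f=2J\,2^j|f(t)|$$
has mean in $[1-\epsilon,1]$. By (7), it lies in $[0,2JN]$.

The unit sphere of $E$ has an $\epsilon$-net with at most $(3/\epsilon)^N$ points. Take $O(J^2N^3\epsilon^{-2}\log(3/\epsilon))$ independent samples. By Hoeffding's inequality, with probability at least $3/4$, the sample mean of $Y_f$ is within $2\epsilon$ of $1$ at every net point. The sample mean is a seminorm in $f$. For small $\epsilon$, it therefore equals $(1+O(\epsilon))\|f\|_1$ throughout $E$.

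The coefficient bound allows the sample times and mode values to be rounded to polynomially many bits, at a further relative cost of $\epsilon$. Each dual then becomes a rational linear program of polynomial size, whose value is within a factor $1+O(\epsilon)$ of the required limit. Rescaling $\epsilon$ completes the proof. $\square$

## References

[1] P. C. Bell, J.-C. Delvenne, R. M. Jungers and V. D. Blondel, The continuous Skolem–Pisot problem, *Theoret. Comput. Sci.* 411 (2010). Theorem numbering follows arXiv:0809.2189.

[2] V. D. Blondel and J. N. Tsitsiklis, NP-hardness of some linear control design problems, *SIAM J. Control Optim.* 35 (1997).

[3] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice Hall, 1991.

[4] V. Chonev, J. Ouaknine and J. Worrell, On the Skolem problem for continuous linear dynamical systems, *Proc. ICALP*, 2016.

[5] S. Darbha, On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response, *Automatica* 39 (2003).

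[6] S. Darbha and S. P. Bhattacharyya, On the synthesis of controllers for a nonovershooting step response, *IEEE Trans. Automat. Control* 48 (2003).

[7] A. Dasgupta, P. Drineas, B. Harb, R. Kumar and M. W. Mahoney, Sampling algorithms and coresets for $\ell_p$ regression, *SIAM J. Comput.* 38 (2009).

[8] R. D. Hill, A. C. Eberhard, R. B. Wenczel and M. E. Halpern, Fundamental limitations on the time-domain shaping of response to a fixed input, *IEEE Trans. Automat. Control* 47 (2002).

[9] M. N. Kolountzakis and Sz. Gy. Révész, On pointwise estimates of positive definite functions with given support, *Canad. J. Math.* 58 (2006).

[10] L. Lovász, Coverings and colorings of hypergraphs, *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[11] W. M. Schmidt, Simultaneous approximation to algebraic numbers by rationals, *Acta Math.* 125 (1970).

[12] H. Taghavian, Fundamental limitations of monotonic tracking systems, arXiv:2508.08844, 2025.

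[13] R. B. Wenczel and R. D. Hill, Continuous-time performance limitations for overshoot and related tracking measures, arXiv:1103.4198, 2011.
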